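# When Is an Ambient Kernel an Intrinsic Regularizer? A Weyl Law for Smooth Kernels on Manifolds

Claude

*Autonomous unpublished manuscript*

## Abstract

We find the eigenvalue asymptotics of the Gaussian kernel, and of a family of smooth kernels containing it, for data on a submanifold of Euclidean space. A single length, formed from the bandwidth and the size of the eigenvalue, separates three regimes. When it is small and the manifold is analytic, the ambient norm is equivalent to an intrinsic one, and the number of eigenvalues is governed by the volume. When it is of order one, we prove that a Weyl law still holds, with a constant that depends on the embedding. When it is large, the volume is replaced by the *degree* of the manifold as an algebraic variety. Every smooth manifold has arbitrarily small perturbations whose count in this last regime is that of a solid ball. As a consequence we obtain the minimax error of kernel regression with its exact constant. In the first regime, Regularized Least Squares without unlabeled data matches a learner who knows the manifold.

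## 1. Introduction

In this paper we determine which geometric features of a data manifold are seen by a kernel defined on the ambient space.

Belkin, Niyogi and Sindhwani (2006) regularize with two norms, one ambient and one intrinsic. In Remarks 1 and 4 of their Section 2.3 they propose the heat semigroup as an intrinsic penalty, and suggest that a narrow Gaussian kernel restricted to the manifold could take its place. If so, the intrinsic penalty is available without a graph and without unlabeled data. Pointwise closeness of the two kernels does not settle this. The norms are governed by the inverses of the kernels, whose eigenvalues are far smaller than the pointwise error.

Let $\mathcal M\subset\mathbb R^n$ have dimension $d$, and let $N$ be the number of eigenvalues of $e^{-|x-y|^2/4t}$ on $\mathcal M$ that are at least $e^{-E}$. For this kernel our results are as follows.

1. If $tE\to0$ and $\mathcal M$ is analytic, the Gaussian and heat kernel norms are equivalent at precision $e^{-E}$, and $N\sim c_d\operatorname{vol}(\mathcal M)(E/t)^{d/2}$. The condition $tE\to 0$ is also necessary for this equivalence.
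2. If $tE$ has a positive limit, then $t^dN$ converges on every connected analytic manifold.
3. If $tE\to\infty$, as it does at any fixed bandwidth, then on every $C^1$ manifold
$$d!\,N\Big(\frac{\log tE}{E}\Big)^d\longrightarrow\deg\mathcal M\in\{1,2,\dots,\infty\}.$$
The limit is finite exactly when $\mathcal M$ lies in an algebraic set of dimension $d$.
4. For a dense family of $C^\infty$ manifolds, the exponent in the last regime is the ambient dimension $n$.

Three regimes of this kind were found for an interval by Widom (1964). On curved manifolds we know of earlier exact results only in symmetric cases, such as spheres. Related work is discussed in Section 4.2.

### 1.1 The Significance of the Spectrum

The number $N$ is the number of parameters that a kernel method fits when its regularization parameter is $e^{-E}$. It is also the least rank needed to approximate the kernel operator to that accuracy. Gaussian kernels are often said to adapt to the intrinsic geometry of the data, on the strength of learning rates that hold up to logarithmic factors. Since the eigenvalues decay faster than any power, these factors contain the whole dependence of $N$ on the regularization. We shall see that they need not be intrinsic.

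### 1.2 Outline of the Paper

Section 2 states the main theorems and Section 3 proves them. Section 4 derives the generalization error and reviews related work. Section 5 gives examples, and Section 6 lists what remains open.

## 2. The Spectrum of an Ambient Kernel

### 2.1 Background

Let $\mathcal M\subset\mathbb R^n$ be a compact $C^1$ submanifold of dimension $d\ge1$. The marginal distribution $P$ has a density on $\mathcal M$ that is bounded above and away from zero. We write $\|\cdot\|_P$ for the norm of $L^2(P)$, $\|\cdot\|_2$ for that of $L^2(\operatorname{vol})$, and $\|\cdot\|_\infty$ for the supremum over $\mathcal M$. *Analytic* means real-analytic and without boundary.

Fix $\beta>0$ and an even probability density $\mu$ on $\mathbb R^n$ such that $\log\mu$ is locally bounded and $\log\mu(\omega)\sim-|\omega|^\beta$ at infinity. The kernel of bandwidth $\sigma$ is
$$K(x,y)=\int e^{i\omega\cdot(x-y)}\nu(\omega)\,d\omega,\qquad \nu(\omega)=\sigma^n\mu(\sigma\omega).$$
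The Gaussian $e^{-|x-y|^2/4t}$ has $\beta=2$ and $\sigma=\sqrt t$. The inverse multiquadrics $(1+|x-y|^2/\sigma^2)^{-a}$ with $a>n/2$ have $\beta=1$.

Let $\mathcal H_K$ be the Reproducing Kernel Hilbert Space (RKHS) of $K$. Let $\lambda_1\ge\lambda_2\ge\cdots$ be the eigenvalues of its integral operator $L_K$ on $L^2(P)$, and put
$$N=N(\sigma,E)=\#\{j:\lambda_j\ge e^{-E}\},\qquad \Lambda=\frac{E^{1/\beta}}{\sigma},\qquad s=\frac E\Lambda .$$
Thus $\Lambda$ is the frequency at which $\nu$ has fallen to about $e^{-E}$, and $s$ is a length. For the Gaussian, $\Lambda=\sqrt{E/t}$ and $s=\sqrt{tE}$.

**All limits are taken along sequences with $E\to\infty$ and $\log\sigma=o(E)$**, with $\mathcal M$, $P$ and $\mu$ fixed.

### 2.2 Analytic Manifolds

Let $\Delta\ge0$ be the Laplace–Beltrami operator, and let $\Pi_r$ project onto its eigenfunctions with eigenvalue at most $r^2$. By Weyl's law,
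$$\operatorname{rank}\Pi_r\sim W_0r^d,\qquad W_0=(2\pi)^{-d}v_d\operatorname{vol}(\mathcal M),$$
where $v_d$ is the volume of the unit ball of $\mathbb R^d$. The intrinsic counterpart of $\|\cdot\|_K$ is
$$\|f\|_I^2=\big\langle f,\exp\big((\sigma\sqrt\Delta)^\beta\big)f\big\rangle_{L^2(\operatorname{vol})}.$$
For the Gaussian this is the heat semigroup penalty $\langle f,e^{t\Delta}f\rangle$. Let $\mathcal B_K$ be the unit ball of $\mathcal H_K$ restricted to $\mathcal M$, and let $\mathcal B_I$ and $\mathcal B_\infty$ be the unit balls of $\|\cdot\|_I$ and $\|\cdot\|_\infty$.

**Theorem 1** *Let $\mathcal M$ be analytic and let $s\to0$. For all $\epsilon,B>0$ we eventually have*
$$\mathcal B_K\subset e^{\epsilon E}\mathcal B_I+e^{-BE}\mathcal B_\infty,\qquad \mathcal B_I\subset e^{\epsilon E}\mathcal B_K+e^{-BE}\mathcal B_\infty. \tag{1}$$
*Moreover $N\sim W_0\Lambda^d$. Conversely, if $\beta>1$ and (1) holds eventually for all $\epsilon,B>0$, then $s\to0$.*

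**Theorem 2** *Let $\mathcal M$ be analytic and connected, and let $\beta\ge1$. There is a continuous function $W:(0,\infty)\to[W_0,\infty)$, depending only on $\mathcal M$ and $\beta$, such that*
$$N\sim W(s_0)\Lambda^d\qquad\text{whenever } s\to s_0\in(0,\infty).$$

A variational expression for $W$ is given in Section 3.4.

### 2.3 General Manifolds

Let $\mathrm{Pol}_m$ be the space of polynomials of degree at most $m$ in $n$ variables, and let $H(m)$ be the dimension of its restriction to $\mathcal M$. This is the Hilbert function of the Zariski closure $V\subset\mathbb C^n$ of $\mathcal M$. Define
$$\deg\mathcal M=\lim_{m\to\infty}d!\,H(m)/m^d .$$
By Hilbert's theorem this is the degree of $V$ if $\dim V=d$, and is infinite if $\dim V>d$.

**Theorem 3** *Let $\mathcal M$ be any compact $C^1$ submanifold, possibly with boundary. If $s\to\infty$, then*
$$d!\,N\Big(\frac{2\log s}{E}\Big)^d\longrightarrow\deg\mathcal M .$$

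**Theorem 4** *Every compact $C^\infty$ submanifold with $1\le d<n$ can be moved, by a diffeomorphism of $\mathbb R^n$ arbitrarily $C^\infty$-close to the identity, to one for which*
$$N\sim\frac1{n!}\Big(\frac{E}{2\log s}\Big)^n\ \text{ if } s\to\infty,\qquad \liminf \frac N{E^n}>0\ \text{ if $s$ is bounded.}$$

**Remark 1:** Let $s$ tend slowly to $0$ or $\infty$ in Theorem 2. Theorems 1 and 3 then give $W(0+)=W_0$ and $d!\,W(s)(2\log s/s)^d\to\deg\mathcal M$. So for $\beta\ge 1$, on a connected analytic manifold of finite degree, the single formula $N\sim W(s)\Lambda^d$ holds with no condition on $s$.

**Remark 2:** For a Gaussian of fixed bandwidth and a manifold of finite degree, Theorem 3 reads
$$\log\frac1{\lambda_j}\sim\frac1d\Big(\frac{d!\,j}{\deg\mathcal M}\Big)^{1/d}\log j .$$
The bandwidth, the density and the volume do not appear. On every other manifold, $\log(1/\lambda_j)=o(j^{1/d}\log j)$.

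**Remark 3:** The second assertion of Theorem 4 shows that "analytic" cannot be replaced by "$C^\infty$" in Theorems 1 and 2.

## 3. Theoretical Underpinnings and Proofs

### 3.1 General Facts

Functions may be complex-valued, which does not change the eigenvalues. Constants $C,c>0$ do not depend on $E$, on $\sigma$, on the degree $m$, or on the function being estimated.

Write $F(x)=\int e^{i\omega\cdot x}\hat F(\omega)d\omega$, so that $\|F\|_K^2=\int|\hat F|^2/\nu$. We say that $F$ has *band $r$* if $\hat F$ vanishes for $|\omega|>r$. Apart from $\int\nu\le1$, we use only the following properties of the kernel. For each fixed $A>0$,
$$\log\nu(\omega)=-E|\omega/\Lambda|^\beta+o(E)\ \text{ uniformly on }|\omega|\le A\Lambda,\qquad \int_{|\omega|>A\Lambda}\nu\le e^{-(A^\beta-o(1))E}. \tag{2}$$
Plancherel's theorem gives
$$\|F\|_K^2\le e^{(A^\beta+o(1))E}\|F\|_{L^2(\mathbb R^n)}^2\qquad\text{if $F$ has band }A\Lambda. \tag{3}$$
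The Cauchy–Schwarz inequality gives
$$\int|\hat F|\le\|F\|_K,\qquad\int_{|\omega|>A\Lambda}|\hat F|\le e^{-(A^\beta-o(1))E/2}\|F\|_K . \tag{4}$$

The numbers $\sqrt{\lambda_j}$ are the singular values of the restriction $\mathcal H_K\to L^2(P)$. Hence $\sqrt{\lambda_{j+1}}=d_j(\mathcal B_K)$, where the width $d_j$ is the least worst-case error of approximation in $L^2(P)$ by a $j$-dimensional subspace. Also, $N$ is at least the dimension of any subspace on which $\|F\|_K^2\le e^E\|F\|_P^2$.

We use three known results from complex analysis.

**(A) Two-constants theorem** (see Klimek, 1991). Let $\Omega$ be a connected complex manifold of dimension $d$. Let $S\subset\Omega$ contain a nonempty open subset of $\mathbb R^d$ in some holomorphic chart. For each compact $L\subset\Omega$ there are a compact $L'\subset\Omega$ and $\vartheta\in(0,1)$ such that every holomorphic $f$ satisfies
$$\sup_L|f|\le(\sup_S|f|)^\vartheta(\sup_{L'}|f|)^{1-\vartheta}.$$

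**(B) Bernstein–Walsh inequality** (see Ransford, 1995). Suppose the compact set $X\subset\mathbb R$ carries a probability measure of finite logarithmic energy. For each $R$ there is $C$ such that $\sup_{|z|\le R}|p|\le C^m\sup_X|p|$ for all polynomials $p$ of degree at most $m$.

**(C) Boutet de Monvel's theorem** (1978; see Lebeau, 2018, for a proof). Let $\mathcal M$ be analytic. The tubes $\mathcal M_\tau=\{\exp_x(iv):|v|<\tau\}\subset\mathbb C^n$ are complex manifolds for small $\tau$. For small $0<\tau'<\tau<\tau''$,
$$C^{-1}\sup_{\mathcal M_{\tau'}}|f|\le\|e^{\tau\sqrt\Delta}f\|_2\le C\sup_{\mathcal M_{\tau''}}|f|.$$
The suprema refer to the holomorphic extension of $f$, and are infinite if there is none.

Fix a small tube $\mathcal M^{\mathbb C}$ and let $\Omega_\tau=\{z\in\mathcal M^{\mathbb C}:|\operatorname{Im}z|<\tau\}$. Since $|\operatorname{Im}\exp_x(iv)|=|v|(1+O(|v|))$, (C) implies that for each $\epsilon\in(0,1)$ and all small $\tau$ there is $C$ with
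$$C^{-1}\sup_{\Omega_{(1-\epsilon)\tau}}|f|\le\|e^{\tau\sqrt\Delta}f\|_2\le C\sup_{\Omega_{(1+\epsilon)\tau}}|f|. \tag{5}$$

### 3.2 Polynomials and the Degree

For a polynomial $q$, let $[q]$ be the Euclidean norm of its coefficients. Call a sequence of subspaces $V_m\subset\mathrm{Pol}_m$ *stable* if $[q]\le C^m\|q\|_\infty$ on $V_m$ for all large $m$.

**Lemma 5** *Let $s\to\infty$, fix $\theta>0$, and put $m=\lfloor\theta E/(2\log s)\rfloor$. If $\theta>1$, then eventually $N\le H(m)$. If $\theta<1$ and $(V_m)$ is stable, then eventually $N\ge\dim V_m$.*

**Proof** Since $\log s=o(E)$, we have $m\to\infty$. Also $m=o(E)$ and $\log(m/\Lambda)\sim\log s$. So for every constant $C>0$,
$$(Cm/\Lambda)^m=e^{(\theta+o(1))E/2}. \tag{6}$$
Let $R\ge1$ bound $|x|$ on $\mathcal M$.

Suppose $\theta>1$ and $\|F\|_K\le1$. Take $A^\beta=2$. By (4), removing the frequencies above $A\Lambda$ changes $F$ by at most $e^{-(1-o(1))E}$. In what remains, replace $e^{i\omega\cdot x}$ by its Taylor polynomial of degree $m-1$. The error on $\mathcal M$ is at most $(eAR\Lambda/m)^m$. By (6), $d_{H(m)}(\mathcal B_K)<e^{-E/2}$ eventually.

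For the second claim, let $0<\eta\le1/R$ and
$$\phi(x)=\prod_{i=1}^n\Big(\frac{\sin\eta x_i}{\eta x_i}\Big)^{m+1}. \tag{7}$$
For $|\alpha|\le m$, the function $x^\alpha\phi$ has band $\sqrt n(m+1)\eta$. Its $L^2(\mathbb R^n)$ norm is at most $\eta^{-m}(\pi/\eta)^{n/2}$. On $\mathcal M$ we have $\phi\ge2^{-n(m+1)}$.

A polynomial $q\in V_m$ has Lipschitz constant at most $C^m\|q\|_\infty$ on the ball of radius $R$. So $|q|\ge\|q\|_\infty/2$ on a ball of radius $C^{-m}$ centered on $\mathcal M$, and $\|q\|_P\ge C^{-m}[q]$. Hence $F=q\phi$ satisfies
$$\|F\|_{L^2(\mathbb R^n)}\le C^m\eta^{-m-n/2}\|F\|_P. \tag{8}$$
Take $A^\beta=(1-\theta)/2$ and $\eta=A\Lambda/(\sqrt n(m+1))$, which tends to zero. By (3), (6) and (8), $\|F\|_K^2\le e^{(A^\beta+\theta+o(1))E}\|F\|_P^2\le e^E\|F\|_P^2$. ■

The difficulty is to find large stable spaces. On a transcendental manifold, a polynomial can be extremely small without vanishing. We avoid such polynomials by using a map that covers one cube many times.

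**Lemma 6** *Let $\pi:\mathbb C^n\to\mathbb C^d$ be a polynomial map of degree at most $e$, and let $U\subset\mathbb R^d$ be a closed cube centered at $0$. Let $\iota_1,\dots,\iota_r:U\to\mathbb C^n$ be continuous, with $\pi\circ\iota_j=\mathrm{id}$ and with the points $\iota_j(0)$ distinct. Then there are spaces $V_m\subset\mathrm{Pol}_m$ with $\dim V_m\sim r(m/e)^d/d!$ on which*
$$[q]\le C^m\max_j\sup_U|q\circ\iota_j|.$$

**Proof** Choose polynomials $b_i$, of degree at most $m_0$ say, with $b_i(\iota_j(0))=\delta_{ij}$. Shrink $U$ so that the matrix $(b_i(\iota_j(w)))$ has a bounded inverse on $U$. Let $V_m$ consist of the polynomials
$$q=\sum_{i=1}^rb_i\cdot(p_i\circ\pi),\qquad\deg p_i\le(m-m_0)/e .$$
Since $q(\iota_j(w))=\sum_ib_i(\iota_j(w))p_i(w)$, we have $\sup_U|p_i|\le C\max_j\sup_U|q\circ\iota_j|$. So the $p_i$ are determined by $q$, which gives the dimension. Finally $[q]\le C^m\max_i[p_i]$, and $[p_i]\le C^m\sup_U|p_i|$ by (B) in each variable. ■

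**Proof** *(Theorem 3)* By Lemma 5 it suffices to find stable sequences for which $\lim d!\dim V_m/m^d$ equals $\deg\mathcal M$ when this is finite, and is arbitrarily large otherwise.

*Infinite degree.* Fix $m_0$ and put $r=H(m_0)$. There are interior points $x_1,\dots,x_r$ of $\mathcal M$ and real $b_i\in\mathrm{Pol}_{m_0}$ with $b_i(x_j)=\delta_{ij}$. Choose linear maps $A_i:\mathbb R^n\to\mathbb R^d$ that are injective on $T_{x_i}\mathcal M$, and set
$$\pi(x)=\sum_ib_i(x)^2A_i(x-x_i).$$
Then $\pi(x_j)=0$ and $d\pi(x_j)=A_j$. The inverse function theorem gives sections $\iota_j:U\to\mathcal M$ with $\iota_j(0)=x_j$. Since these take values in $\mathcal M$, the spaces of Lemma 6 are stable. They satisfy
$$d!\dim V_m/m^d\to H(m_0)/(2m_0+1)^d,$$
and the right side tends to infinity with $m_0$.

*Finite degree $D$.* Here $\dim V\le d$. Let $V'$ be an irreducible component of $V$. The interior of $\mathcal M$ is Zariski dense in $V$, so it contains a regular point $x$ of $V'$ lying on no other component. Near $x$ we have $\mathcal M\subset V'$. The complex span of the real space $T_x\mathcal M$ has dimension $d$ and lies in $T_xV'$, so the two coincide and $\dim V'=d$. Projection onto this space is a holomorphic chart of $V'$, in which $\mathcal M$ contains an open subset of $\mathbb R^d$. The regular locus of $V'$ is connected, so (A) applies to it.

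A generic affine map $\pi:V\to\mathbb C^d$ has $D$ disjoint sheets of regular points over a neighborhood of $0$. Apply Lemma 6 with $e=1$ and $r=D$. By (A) on each component, for some $\vartheta\in(0,1)$ and all $q\in V_m$,
$$[q]\le C^m\max_j\sup_U|q\circ\iota_j|\le C^m\|q\|_\infty^\vartheta\,(C^m[q])^{1-\vartheta}.$$
Dividing by $[q]^{1-\vartheta}$ shows that $(V_m)$ is stable. Its dimension is asymptotic to $Dm^d/d!$. ■

**Proof** *(Theorem 4)* We make the whole of $\mathrm{Pol}_m$ stable.

Let $\chi$ be smooth and $2$-periodic, equal to $0$ on $[0,\frac13]$ and to $1$ on $[\frac23,1]$. If $x=\sum_{j\ge1}2a_j3^{-j}$ with $a_j\in\{0,1\}$, then $\chi(3^{j-1}x)=a_j$. Define a $C^\infty$ map $g:\mathbb R\to\mathbb R^{n-1}$ by
$$g_i(x)=\sum_{j\ge1}4^{-j^2}\chi(3^{nj+i-1}x),\qquad1\le i\le n-1 .$$
Let $X=\{\sum_{j\ge1}2a_j3^{-nj}\}$ and $Y=\{\sum_{j\ge1}a_j4^{-j^2}\}$, where the $a_j$ range over $\{0,1\}$. The coordinates of $g$ read disjoint sets of digits, and none reads a digit whose index is a multiple of $n$. So for each $y\in Y^{n-1}$ there is a translate of $X$ in $[0,1]$ on which $g=y$.

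Choose the digits by fair coin tosses. Two independent points first differ at digit $j$ with probability $2^{-j}$. Their distance is then at least $3^{-nj}$ in $X$, and at least $4^{-j^2}/2$ in $Y$. Both measures therefore have finite logarithmic energy. Apply (B) in $x$ for each $y\in Y^{n-1}$, and then in each $y_i$. On any fixed bounded subset of $\mathbb C^n$ we obtain
$$|Q|\le C^{m}\sup_{0\le x\le1}|Q(x,g(x))|\qquad(Q\in\mathrm{Pol}_m). \tag{9}$$

In suitable affine coordinates, $\mathcal M$ contains an arc $\{(x,\gamma_0(x)):-1\le x\le2\}$. Take a polynomial map $\gamma$ that is $C^\infty$-close to $\gamma_0$, a small $\delta>0$, and a fixed cutoff $\zeta$ supported in $(-1,2)$ and equal to $1$ on $[0,1]$. The diffeomorphism
$$(x,y)\mapsto\big(x,\ y+\zeta(x)(\gamma-\gamma_0+\delta g)(x)\big)$$
is close to the identity. The new manifold contains the graph of $\gamma+\delta g$ over $[0,1]$. Apply (9) to $Q(x,y)=q(x,\gamma(x)+\delta y)$, which has degree $O(m)$. This bounds $q$ on the unit polydisc by $C^m\|q\|_\infty$, so $(\mathrm{Pol}_m)$ is stable.

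Lemma 5 now gives the first assertion. If $s$ is bounded, use (8) with $\eta=1/R$ and $m=\lfloor cE\rfloor$. For small $c$, the band is at most $2^{-1/\beta}\Lambda$, and (3) gives $\|F\|_K^2\le e^{(1/2+o(1))E}C^m\|F\|_P^2\le e^E\|F\|_P^2$. Hence $N\ge\binom{m+n}n$. ■

### 3.3 Ambient and Intrinsic Frequencies

From now on $\mathcal M$ is analytic. We first show that the two notions of frequency agree up to exponentially small errors.

**Proposition 7** *For each $\delta\in(0,1]$ there are $c,C>0$ such that the following hold for $r\ge1$.*

*(a) If $F$ has band $r$, then $\|F-\Pi_{(1+\delta)r}F\|_\infty\le Ce^{-cr}\int|\hat F|$.*

*(b) If $f=\Pi_rf$, there is $F$ of band $(1+\delta)r$ with $\|F\|_{L^2(\mathbb R^n)}\le C\|f\|_2$ and $\|F-f\|_\infty\le Ce^{-cr}\|f\|_2$.*

**Proof** Put $\epsilon=\delta/6$. We use the Sobolev inequality $\|f\|_\infty\le C\|(1+\sqrt\Delta)^df\|_2$.

(a) We have $|F(z)|\le e^{r|\operatorname{Im}z|}\int|\hat F|$. By (5), the error is at most
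$$Ce^{(1+\epsilon)\tau r}\sup_{u\ge(1+\delta)r}(1+u)^de^{-\tau u}\int|\hat F| .$$

(b) Let $\|f\|_2=1$. The nearest point projection $\varpi$ onto $\mathcal M$ and the squared distance $\rho$ to $\mathcal M$ extend holomorphically to a neighborhood of $\mathcal M$ in $\mathbb C^n$. There $\varpi$ takes values in $\mathcal M^{\mathbb C}$, and on $\mathcal M$ its derivative has norm one. So there are $\kappa,C_0>0$ such that, for real $x,y$ with $\operatorname{dist}(x,\mathcal M)\le2\kappa$ and $|y|\le\kappa$,
$$|\operatorname{Im}\varpi(x+iy)|\le(1+\epsilon)|y|,\qquad\operatorname{Re}\rho(x+iy)\ge\rho(x)-C_0|y|^2 .$$
Take $\tau\le\min(\kappa,\kappa^2/4,\epsilon/C_0)$ small enough for (5). Put $u=(f\circ\varpi)e^{-r\rho}$ and $y_0=(1-2\epsilon)\tau$. By (5),
$$|u(x+iy)|\le Ce^{r((1+\epsilon)\tau-\rho(x))}\qquad(|y|\le y_0). \tag{10}$$

Let $\chi$ be a smooth cutoff, equal to $1$ within distance $\kappa$ of $\mathcal M$ and supported within distance $2\kappa$. Then $G=\chi u$ equals $f$ on $\mathcal M$, and $\|G\|_{L^2(\mathbb R^n)}\le C$.

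For $|\omega|\ge(1+\delta)r$, put $v=\omega/|\omega|$ and
$$J(y)=\int\chi(x)\,u(x-iyv)\,e^{-i\omega\cdot(x-iyv)}dx,\qquad0\le y\le y_0 .$$
By holomorphy and integration by parts, $J'(y)$ is the same integral with $\chi$ replaced by $i\partial_v\chi$. On the support of $\nabla\chi$ we have $\rho\ge\kappa^2$, so (10) gives $|J'(y)|\le Ce^{-\kappa^2r/2}$. Also
$$|J(y_0)|\le Ce^{(1+\epsilon)\tau r-y_0|\omega|}\le Ce^{-\epsilon\tau r}.$$
Therefore $|\hat G(\omega)|=(2\pi)^{-n}|J(0)|\le Ce^{-cr}$.

The derivatives of $G$ of any fixed order are bounded by a power of $r$. So also $|\hat G(\omega)|\le Cr^C|\omega|^{-2n-2}$. The geometric mean of the two bounds gives $\int_{|\omega|>(1+\delta)r}|\hat G|\le Ce^{-cr}$, with a smaller $c$. Let $F$ be $G$ with these frequencies removed. ■

**Proof** *(Theorem 1)* Define $A_i$ by $A_i^\beta=i\epsilon$ for $0\le i\le I$, where $I\epsilon\ge2B+1$. Choose $\delta$ so that $(1+\delta)^\beta A_i^\beta-A_{i-1}^\beta\le3\epsilon/2$ for $1\le i\le I$.

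Let $\|F\|_K\le1$. Split $F$ into pieces $F_i$ with frequencies between $A_{i-1}\Lambda$ and $A_i\Lambda$, and a remainder. By (4), the remainder is uniformly $o(e^{-BE})$, and $\int|\hat F_i|\le e^{-(A_{i-1}^\beta-o(1))E/2}$. Hence $f_i=\Pi_{(1+\delta)A_i\Lambda}F_i$ satisfies $\|f_i\|_I^2\le e^{(3\epsilon/2+o(1))E}$. By Proposition 7(a), $\|F_i-f_i\|_\infty\le Ce^{-c\Lambda}$. This is $o(e^{-BE})$ because $\Lambda/E\to\infty$. Summing over $i$ gives the first inclusion.

Let $\|f\|_I\le1$, and split $f$ in the same way according to the spectrum of $\sqrt\Delta$. By the Sobolev inequality and $\log\Lambda=o(E)$, the remainder is uniformly $o(e^{-BE})$. The pieces satisfy $\|f_i\|_2^2\le e^{-A_{i-1}^\beta E}$. Proposition 7(b) and (3) give $F_i$ with $\|F_i\|_K^2\le e^{(3\epsilon/2+o(1))E}$ and $\|F_i-f_i\|_\infty\le Ce^{-c\Lambda}$. This proves the second inclusion.

Let $r_1\le r_2\le\cdots$ be the eigenvalues of $\sqrt\Delta$. Up to constant factors, $d_{j-1}(\mathcal B_I)=e^{-(\sigma r_j)^\beta/2}$. Take widths in (1) with $B=1$ and small $\epsilon$. This places $N$ between the ranks of $\Pi_r$ for $r=(1\pm3\epsilon)^{1/\beta}\Lambda$. Weyl's law gives $N\sim W_0\Lambda^d$.

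For the converse, suppose that $s$ stays away from zero along a subsequence. Let $B\to\infty$ so slowly that (1) continues to hold with $\epsilon=1$. At level $E'=BE$, the parameters are $\Lambda'=B^{1/\beta}\Lambda$ and $s'=B^{1-1/\beta}s\to\infty$. Taking widths in the first inclusion gives $N(\sigma,E')\le C(1+\Lambda')^d$. This contradicts Theorem 3, since $E'/\log s'$ is of larger order than $1+\Lambda'$. ■

We also need a cruder bound, valid for every $s$.

**Corollary 8** *Let a sequence of kernels satisfy $\int\nu\le1$ and (2). Put $\Theta=\Lambda+E$ and fix $B>0$. Eventually*
$$\sum_{j>C\Theta^d}\lambda_j\le e^{-2BE},\qquad\|F\|_\infty\le C\Theta^d\big(\|F\|_P+e^{-BE}\|F\|_K\big).$$

**Proof** Take $A^\beta=2B+2$ and $r=C_1\Theta$ with $C_1$ large. Let $SF$ be obtained by removing the frequencies above $A\Lambda$ and then applying $\Pi_{2r}$. By (4) and Proposition 7(a), $\|F-SF\|_\infty\le e^{-BE}\|F\|_K$. So the restriction map is within $e^{-BE}$, in Hilbert–Schmidt norm, of the map $S$, which has rank $O(\Theta^d)$. This gives the first bound. The second follows from $\|SF\|_\infty\le C\Theta^d\|SF\|_P$. ■

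### 3.4 The Transition

When $s$ is of order one, we have no explicit approximation of the eigenfunctions. We use the fact that the function spaces can be multiplied, which makes the factors of a determinant submultiplicative.

**Proof** *(Theorem 2)*

*Step 1: multiplicative norms.* For real $k\ge1$ put
$$\psi_k(\omega)=k|s_0\omega/k|^\beta,\qquad\nu_k(\omega)=C_0^{-2}(1+|\omega|)^{-2n}e^{-\psi_k(\omega)},\qquad\|F\|_k^2=\int|\hat F|^2/\nu_k,$$
where $C_0=2^{n+1}\|(1+|\omega|)^{-n}\|_{L^2}$. Then $\int\nu_k\le1$, and $\nu_k$ satisfies (2) with $E=k$ and $\Lambda=k/s_0$.

Since $\beta\ge1$, convexity gives $\psi_{k+k'}(\omega+\omega')\le\psi_k(\omega)+\psi_{k'}(\omega')$. Also $(1+|\omega+\omega'|)^n\le2^n\big((1+|\omega|)^n+(1+|\omega'|)^n\big)$. Applying Young's inequality and then Cauchy–Schwarz to $\widehat{FG}=\hat F*\hat G$, we get
$$\|FG\|_{k+k'}\le\|F\|_k\|G\|_{k'}. \tag{11}$$
Since $s_0|\omega|\le k+\psi_k(\omega)$, each $F$ of finite norm is holomorphic for $|\operatorname{Im}z|<s_0/2$, and there
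$$|F(z)|\le e^{k/2}\|F\|_k. \tag{12}$$

*Step 2: extremal constants.* After a rigid motion, $0\in\mathcal M$ and $w=(x_1,\dots,x_d)$ is a chart at $0$. Order $\mathbb N^d$ by total degree and then lexicographically. Call $F$ *$\alpha$-monic* if the Taylor series of $F|_{\mathcal M}$ in this chart is $w^\alpha$ plus later terms. For $b\ge0$ define
$$c_b(k,\alpha)=\log\inf\big\{\max(\|F\|_k,\ e^{bk/2}\|F\|_\infty):F\text{ is }\alpha\text{-monic}\big\}.$$
The product of an $\alpha$-monic and an $\alpha'$-monic function is $(\alpha+\alpha')$-monic. By (11), $c_b$ is subadditive in $(k,\alpha)$. Moreover, for each $A$,
$$|c_b(k,\alpha)|\le C_{A,b}\,k\qquad(|\alpha|\le Ak). \tag{13}$$
The lower bound follows from (12) and Cauchy's estimate. For the upper bound take $F=w^\alpha\phi$, with $\phi$ as in (7), $\eta$ fixed and $m=\lceil Ak\rceil$.

We claim that the limit
$$\bar c_b(\xi)=\lim_{k\to\infty}c_b(k,\lfloor k\xi\rfloor)/k$$
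exists for every $\xi\in[0,\infty)^d$. Let $\ell$ be the lower limit and let $0<\epsilon<1$. Choose $k_0\ge1/\epsilon$ with $c_b(k_0,\lfloor k_0\xi\rfloor)\le(\ell+\epsilon)k_0$. For large $k$ put
$$j=\lfloor(1-\epsilon)k/k_0\rfloor,\qquad k'=k-jk_0,\qquad\alpha'=\lfloor k\xi\rfloor-j\lfloor k_0\xi\rfloor .$$
Then $\epsilon k\le k'\le\epsilon k+k_0$ and $0\le\alpha_i'\le k'\xi_i+j\le k'(\xi_i+1)$. Subadditivity and (13) give
$$c_b(k,\lfloor k\xi\rfloor)\le jk_0(\ell+\epsilon)+Ck',$$
with $C$ independent of $\epsilon$. Letting $k\to\infty$ and then $\epsilon\to0$ proves the claim.

*Step 3: the determinant.* Fix $b>0$. Let $\lambda_j^{(k)}$ be the eigenvalues for the kernel with density $\nu_k$. On its RKHS, let $Q$ be the trace class operator with $\langle QF,F\rangle=e^{bk}\|F\|_P^2$. For a closed subspace $Z$, put $D(Z)=\log\det(1+Q_Z)$, where $Q_Z$ is the compression of $Q$ to $Z$. If $Z'\subset Z$ is the kernel of a nonzero continuous functional $\varphi$ on $Z$, the Schur complement formula gives
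$$D(Z)-D(Z')=\log\frac{\inf_{\varphi(F)=1}\big(\|F\|_k^2+e^{bk}\|F\|_P^2\big)}{\inf_{\varphi(F)=1}\|F\|_k^2}.$$

Apply this successively to the Taylor coefficients with $|\alpha|\le Ak$, in their order. At step $\alpha$, both infima run over the $\alpha$-monic functions. The denominator equals $e^{2c_0(k,\alpha)}$, since $\|F\|_\infty\le\|F\|_k$. By Corollary 8, the numerator equals $e^{2c_b(k,\alpha)}$ up to a factor $O(k^{2d})$. Hence
$$\sum_j\log(1+e^{bk}\lambda_j^{(k)})=2\sum_{|\alpha|\le Ak}\big(c_b(k,\alpha)-c_0(k,\alpha)\big)+O(k^d\log k)+D(Z_A), \tag{14}$$
where $Z_A$ consists of the functions whose restrictions vanish at $0$ to order greater than $Ak$.

Let $F\in Z_A$ with $\|F\|_k\le1$. By (12), $|F|\le e^{k/2}$ on a fixed tube around $\mathcal M$, and this tube is connected. By the Schwarz lemma, $|F|\le2^{-Ak}e^{k/2}$ on a fixed neighborhood of $0$ in the tube. Then (A) gives $\|F\|_\infty\le2^{-\vartheta Ak}e^{k/2}$. So for $A$ large enough, depending on $b$,
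$$0\le D(Z_A)\le\operatorname{tr}Q_{Z_A}\le e^{(b+1)k}4^{-\vartheta Ak}\le1 .$$
By Step 2 and dominated convergence, (14) divided by $k^{d+1}$ tends to
$$\Phi(b)=2\int_{[0,\infty)^d}\big(\bar c_b(\xi)-\bar c_0(\xi)\big)\,d\xi<\infty. \tag{15}$$
We may integrate over the whole orthant because the integrand is nonnegative and the limit is the same for all large $A$.

*Step 4: counting.* Put $n_k(b)=k^{-d}\#\{j:\lambda_j^{(k)}\ge e^{-bk}\}$. The left side of (14) differs from
$$\sum_j(bk+\log\lambda_j^{(k)})_+=k^{d+1}\int_0^bn_k$$
by at most $\sum_j\min(1,e^{bk}\lambda_j^{(k)})$. This is $O(k^d)$ by Corollary 8. Thus $\int_0^bn_k\to\Phi(b)$. Since $n_k$ is nondecreasing, $\Phi$ is convex and
$$\Phi_-'(b)\le\liminf n_k(b)\le\limsup n_k(b)\le\Phi_+'(b).$$
The density $\nu_k$ is nondecreasing in $k$, and therefore so are the eigenvalues. For $a>1$ this gives $n_k(ab)\le a^{2d}n_{a^2k}(b/a)$, and hence $\Phi'_+(b)\le a^{2d}\Phi'_-(b)$. Letting $a\to1$ shows that $\Phi$ is continuously differentiable and that $n_k\to\Phi'$.

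*Step 5: the original kernel.* Put $k=E$, and let $L_k$ be the integral operator for $\nu_k$. Both $\nu$ and $\nu_k$ satisfy (2) with $\Lambda=k/s_0$. Splitting the frequencies at $A^\beta=3$ gives the operator inequalities
$$L_K\le e^{o(k)}L_k+e^{-2k},\qquad L_k\le e^{o(k)}L_K+e^{-2k}.$$
By continuity of $\Phi'$, we get $N/k^d\to\Phi'(1)$. This proves the law, with
$$W(s_0)=s_0^d\,\Phi'(1).$$
Neither $\mu$ nor $P$ enters (15). The limit holds along every sequence with $s\to s_0$, so $W$ is continuous by a diagonal argument.

Finally fix $A<1$, and choose $\delta$ with $(1+\delta)A<1$. By Proposition 7(b) and (3), the unit ball of the range of $\Pi_{A\Lambda}$ lies in $e^{(1-c)E/2}\mathcal B_K+o(1)\mathcal B_\infty$. Taking widths gives $N\ge\operatorname{rank}\Pi_{A\Lambda}$. Hence $W\ge W_0$. ■

## 4. Learning

### 4.1 Regularized Least Squares

Suppose we observe $l$ independent examples $y_i=f(x_i)+\xi_i$, with $x_i\sim P$ and independent Gaussian noise of fixed variance $v>0$. Functions are now real. The risk of an estimator is $\mathbb E\|\hat f-f\|_P^2$. Regularized Least Squares (RLS) is
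$$\hat f=\operatorname*{argmin}_{F\in\mathcal H_K}\ \frac1l\sum_{i=1}^l(y_i-F(x_i))^2+\gamma\|F\|_K^2 .$$

**Theorem 9** *Let $\mathcal M$ be analytic and connected, and put $E=\log l$. Assume one of the following:*

- *$s\to0$;*
- *$s\to s_0\in(0,\infty)$ and $\beta\ge1$;*
- *$s\to\infty$ and $\deg\mathcal M<\infty$.*

*For a learner who knows $\mathcal M$ and $P$, the minimax risk over $f\in\mathcal B_K$ is $(1+o(1))\,vN/l$. RLS with $\gamma=l^{-1-\epsilon}$ attains this risk up to an asymptotic factor that tends to $1$ as $\epsilon\to0$.*

*If $s\to0$, both statements also hold for the intrinsic class $\mathcal B_I$, with the same ambient algorithm.*

**Proof** In each case Theorems 1–3 show that $N\to\infty$ and $N=l^{o(1)}$. They also show that $N(\sigma,bE)/N$ converges, to a limit that tends to $1$ as $b\to1$.

*Lower bound.* Take the span of the leading eigenfunctions of $L_K$, or of $\Delta$ for the class $\mathcal B_I$, down to level $(1-\epsilon)E$. Its dimension is $J\sim N(\sigma,(1-\epsilon)E)$. On it, the squared norm defining the class is at most $Cl^{1-\epsilon}\|f\|_P^2$. So in an $L^2(P)$-orthonormal basis the class contains the cube $[-h,h]^J$, with $h^{-2}=CJl^{1-\epsilon}=o(l)$.

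Each coordinate has Fisher information $l/v$. The van Trees inequality (Gill and Levit, 1995), with a product of squared cosine priors, bounds the risk below by $J/(l/v+\pi^2/h^2)\sim vJ/l$.

*Upper bound.* Let $\epsilon<1$. For each $f$ in the class there is $F$ with $\|F\|_K^2\le l^\epsilon$ and $\|F-f\|_\infty\le1/l$. For $\mathcal B_I$ this is Theorem 1.

Let $\Sigma$ and $\hat\Sigma$ be the true and empirical covariance operators on $\mathcal H_K$. By Corollary 8,
$$\sup_{x\in\mathcal M}\|(\Sigma+\gamma)^{-1/2}K(x,\cdot)\|_K^2=l^{o(1)}.$$
Apply Hoeffding's inequality in Hilbert space (Pinelis, 1994) to the Hilbert–Schmidt operator $(\Sigma+\gamma)^{-1/2}(\hat\Sigma-\Sigma)(\Sigma+\gamma)^{-1/2}$. It gives $\hat\Sigma+\gamma\ge(1-\epsilon)(\Sigma+\gamma)$, except with probability at most $\exp(-l^{1-o(1)})$. The exceptional event contributes $o(1/l)$ to the risk, since $\gamma\|\hat f\|_K^2\le l^{-1}\sum y_i^2$.

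On the good event, let $G$ be the fit to the noiseless labels. Comparing its objective with that of $F$ gives $\langle(\hat\Sigma+\gamma)(G-F),G-F\rangle=O(1/l)$. So the squared bias $\|G-f\|_P^2$ is $O(1/l)$, which is $o(N/l)$.

The variance is at most
$$\frac vl\operatorname{tr}\Sigma(\hat\Sigma+\gamma)^{-1}\le\frac v{(1-\epsilon)l}\sum_j\frac{\lambda_j}{\lambda_j+\gamma}.$$
By Corollary 8 with $B=2$, the sum is at most $N(\sigma,(1+2\epsilon)E)+C\Theta^dl^{-\epsilon}+l^{-4}/\gamma$. The last two terms tend to zero. ■

For the Gaussian, the dividing bandwidth is $t\asymp1/\log l$. When $l^{-o(1)}\le t\ll1/\log l$, RLS learns the heat semigroup class as well as a learner with unlimited unlabeled data, including the constant. When $t\gg1/\log l$, the ambient class has far more effective parameters than the intrinsic one.

### 4.2 Related Work and Connections

**Eigenvalues of smooth kernels.** Widom (1964) treated an interval, and found three laws according to whether the Fourier transform decays slower than, at, or faster than an exponential rate. Theorems 1–3 carry this trichotomy to manifolds of any dimension. Minh, Niyogi and Yao (2006) computed the Gaussian spectrum on spheres. Kühn (2011) found the order of the entropy of the Gaussian RKHS on a cube. Belkin (2018) proved $\lambda_j\le Ce^{-cj^{1/n}}$ for arbitrary marginals on a bounded domain. Theorem 4 shows that the exponent $1/n$ cannot be improved even on smooth curves.

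**Algebraic data.** Altschuler and Parrilo (2023) bound the rank needed to approximate a kernel on a variety by its Hilbert function. The upper bound in Lemma 5 uses their mechanism. Stability on an algebraic variety is in essence the polynomial estimate of Sadullaev (1982). Theorem 3 adds the exact asymptotics and the converse for all $C^1$ manifolds. The phenomenon behind Theorem 4, that a smooth curve need not be pluripolar, was discovered by Diederich and Fornæss (1982).

**Kernels on manifolds.** Ye and Zhou (2008), Yang and Dunson (2016), and Hamm and Steinwart (2021) obtain learning rates for Gaussian kernels in terms of the intrinsic dimension. McRae, Romberg and Davenport (2020) and De Vito, Mücke and Rosasco (2021) study the heat kernel space itself. Harlim, Huang and Song (2026) relate the Gaussian space to Sobolev spaces of the manifold. The idea of comparing ambient and intrinsic frequencies appears in Coifman and Lafon (2006). Proposition 7 is a form of it with an asymptotically sharp band and an exponentially small error.

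**Complex geometry.** Steps 2 and 3 of Section 3.4 adapt the directional Chebyshev constants of Zakharyuta (1975) and Witt Nyström (2014). Recovering a spectral distribution from truncated norms follows Chen and Maclean (2015). Related limits are identified with capacities and energies by Nivoche (2004), for non-pluripolar sets, and by Berman and Boucksom (2010), on compact complex manifolds. An analytic submanifold is pluripolar in $\mathbb C^n$ and in general lies in no variety of its own dimension, so those results do not cover Theorem 2.

## 5. Examples

**Spheres.** On the unit sphere $S^d$, the Gaussian eigenvalues are modified Bessel functions. Their standard uniform asymptotics give
$$W(s)=\frac2{d!}\Big(\frac{u}{2s}\Big)^d,\qquad\text{where}\quad u\operatorname{arsinh}u-\sqrt{1+u^2}+1=2s^2 .$$
As $s\to0$ we have $u\sim2s$, so $W\to2/d!=W_0$. As $s\to\infty$ we have $u\sim s^2/\log s$, which gives degree $2$.

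**Isometric curves.** All closed curves of length $2\pi$ have the same intrinsic geometry, and hence the same heat kernel. Their Gaussian spectra at a fixed bandwidth differ, as Table 1 shows.

*Table 1: Eigenvalue counts on closed curves of length $2\pi$, with $t$ fixed.*

| Kernel | Curve | $N$ as $E\to\infty$ |
|---|---|---|
| Heat | any | $\sim2\sqrt{E/t}$ |
| Gaussian | circle or ellipse | $\sim2E/\log E$ |
| Gaussian | $x^4+y^4=\text{const}$ | $\sim4E/\log E$ |
| Gaussian | analytic, not algebraic | $\gg E/\log E$ and $O(E)$ |
| Gaussian | curve of Theorem 4 in $\mathbb R^n$, rescaled | $\sim(E/\log E)^n/n!$ |

## 6. Conclusions and Further Directions

On an analytic manifold, a Gaussian kernel serves as the heat semigroup regularizer, in the sense of (1), exactly when $tE\to0$. Beyond that range its spectrum depends on the embedding, and eventually measures the algebraic degree. Three questions are not settled here.

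1. **The profile.** Formula (15) is variational. We have not expressed $W$ through curvature or a capacity, nor shown that $W(s)>W_0$ for every $s>0$.
2. **Transcendental manifolds.** For a fixed Gaussian on an analytic manifold that is not algebraic, we know only that $(E/\log E)^d\ll N=O(E^d)$.
3. **Intermediate smoothness.** The range of validity of Theorem 1 for Gevrey or $C^k$ manifolds remains to be determined.
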